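# RECOVERING SMOOTH CONVEX M-ESTIMATORS FROM PERTURBED SUBSAMPLES OF BOUNDED SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Repeated perturbation subsampling averages many randomly weighted subsample estimators and discards the weights. We ask how accurately the estimators and their weights together determine the full-data estimator. We consider regular convex M-estimation in fixed dimension $d$, with uniformly analytic gradients, exact minimization, and weights whose density is continuous and positive near zero. Given $K$ fits on at least a sufficiently large multiple of $n\log K$ subsamples of bounded size, a kernel rule recovers the full-data estimator with error of order $\exp[-c\{K/(n\log K)\}^{1/d}]$. The exponent is optimal up to logarithmic factors when there are $o(n^2)$ subsamples. Consequently, $O\{n(\log n)^{d+1}\}$ fits give full-data efficiency and valid resampling inference. For logistic and probit regression with an intercept and bounded continuous covariates, $d+1$ observations per fit suffice. No rule is consistent in general with $d$ observations per fit, or with unperturbed subsamples of bounded size.

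*Key words and phrases:* Convex objective function, inverse optimization, perturbation, reproducing kernel, subsampling.

## 1. Introduction

Estimators computed on subsets of a sample of size $n$ are usually combined by averaging. Averaging does not reduce bias, so the subset size must in general grow faster than $n^{1/2}$ (Zhang, Duchi and Wainwright (2013); Rosenblatt and Nadler (2016)). Bias corrections permit smaller, but still diverging, sizes (Zhang, Duchi and Wainwright (2013); Zou et al. (2021)). Yao and Jin (2024) proposed repeated perturbation subsampling, which draws $M$ Bernoulli subsamples of expected size $r$ and refits each one $m$ times with random weights. Their theory lets $r\to\infty$ and gives a distance of order $(rM)^{-1/2}$ from the full-data estimator. In that theory, the weights supply a variance estimate at some cost in efficiency.

Several methods work with much smaller subsets. Multilevel randomization removes the bias, but has no upper bound on the subset size and retains a Monte Carlo error (Blanchet and Glynn (2015)). Determinantal averaging removes the bias for quadratic objectives (Dereziński and Mahoney (2019)). Salehkaleybar, Sharifnassab and Golestani (2021) allow subsets of bounded size by transmitting quantized gradients. Their error is $n^{-1/\max(d,2)}$ up to logarithms. For strictly convex losses, Carathéodory's theorem gives $d+1$ weighted observations that reproduce the full-data estimator (Hanneke et al. (2025)), but these are selected using that estimator. Our question is whether the estimator can be recovered when the subsets and weights are drawn blindly and only the minimizers are reported.

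In this paper, we show that it can, for regular models with uniformly smooth gradients and suitable continuous weights. We keep the sampling scheme of Yao and Jin (2024), hold $r$ fixed, and replace only the combination step. For analytic losses, once $M$ is a large multiple of $n\log(Mm)$, the error is exponentially small in a power of the number of fits per observation. We show that this power is optimal when $M=o(n^2)$. Thus bounded subsamples suffice, and the Monte Carlo rate is not intrinsic to the scheme. Section 2 describes the combination rule. Section 3 states the upper and lower bounds, and Section 4 applies them to three regression models. Section 5 discusses limitations. All proofs are in the Supplementary Material below.

## 2. A Kernel Combination of Perturbed Estimators

### 2.1. Repeated perturbation subsampling

Let $z_1,\ldots,z_n$ be independent copies of $Z=(X,Y)$. Let $f(\beta,z)$ be convex and continuously differentiable in $\beta\in\mathbb R^d$, and let $\beta_0$ minimize $Ef(\beta,Z)$. Write $g_i(\beta)=\dot f(\beta,z_i)$ and $H_i(\beta)=\ddot f(\beta,z_i)$ for the gradient and Hessian. For $w\in[0,\infty)^n$, define

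$$
\hat\beta(w)=\operatorname*{argmin}_{\beta\in\mathbb R^d}F_w(\beta),\qquad F_w(\beta)=\frac1n\sum_{i=1}^n w_if(\beta,z_i).
$$

Ties are resolved by minimum norm, and a failure is recorded if there is no minimizer. The full-data estimator is $\hat\beta_n=\hat\beta(\mathbf 1)$.

For $l=1,\ldots,M$, draw $U_{il}\sim\mathrm{Bernoulli}(r/n)$ and put $S_l=\{i:U_{il}=1\}$. For $j=1,\ldots,m$, draw copies $\xi_{ilj}$ of a positive variable $\xi$. All draws are mutually independent and independent of the data. With $a=(l,j)$, the output consists of the $K=Mm$ pairs

$$
W_a=(U_{il}\xi_{ilj})_{i=1}^n,\qquad \tilde\beta_a=\hat\beta(W_a).
$$

The stochastic weight of Yao and Jin (2024) is $V=n\xi/r$; the scale factor does not affect the fits.

### 2.2. Combination through first-order conditions

Let $\Theta$ be a known cube containing $\beta_0$, rescaled so that $\Theta=[-1,1]^d$. Fix an integer $k$. A pair is *retained* if its subsample has between $1$ and $k$ members and its fit exists and lies in $\Theta$. Larger subsamples need not be fitted.

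Each retained pair gives a linear equation for the unknown gradients,

$$
\sum_{i=1}^n W_{ai}\,g_i(\tilde\beta_a)=0. \tag{2.1}
$$

We look for the point at which these equations force the full-data gradient to be smallest. Let $\mathcal H$ be a Hilbert space of functions on $\Theta$ with continuous reproducing kernel $\kappa$. Give $\mathcal H^n$ the norm $\|u\|^2=\sum_i\|u_i\|_{\mathcal H}^2$, and define

$$
\mathcal N=\{u\in\mathcal H^n:W_a^Tu(\tilde\beta_a)=0\text{ for all retained }a\},
$$

$$
\sigma(w,\beta)=n^{-1/2}\sup\{|w^Tu(\beta)|:u\in\mathcal N,\ \|u\|\le1\}. \tag{2.2}
$$

The functional $u\mapsto w^Tu(\beta)$ has representer $w\kappa(\cdot,\beta)$. Hence $n\sigma^2$ is the squared distance from this representer to the span of the $W_a\kappa(\cdot,\tilde\beta_a)$. This gives the following closed form.

> **Algorithm 1: Kernel combination.**
>
> 1. **Gram matrix:** Over the retained pairs, form $\Gamma_{ab}=(W_a^TW_b)\kappa(\tilde\beta_a,\tilde\beta_b)$ and its pseudoinverse $\Gamma^+$.
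> 2. **Criterion:** With $\nu_a=(W_a^Tw)\kappa(\tilde\beta_a,\beta)$, compute $\sigma^2(w,\beta)=n^{-1}\{\|w\|^2\kappa(\beta,\beta)-\nu^T\Gamma^+\nu\}$.
> 3. **Estimation:** Return $\check\beta(w)\in\operatorname{argmin}_{\beta\in\Theta}\sigma(w,\beta)$. The point estimator is $\check\beta_n=\check\beta(\mathbf 1)$.

**Remark 1.** Algorithm 1 uses neither the observations nor the formula for $f$. Equations (2.1) do not identify the gradients, because they still hold after every $g_i$ is multiplied by a common invertible matrix function. This ambiguity does not move the zero of $\sum_iw_ig_i$.

**Remark 2.** Reading optimality conditions as equations for the objective comes from inverse optimization (Keshavarz, Wang and Boyd (2011)), where kernels were used by Bertsimas, Gupta and Paschalidis (2015). The closest work is Gebken and Peitz (2021), who solve (2.1) in a finite basis and bound the residuals at the observed pairs. Here a guarantee is needed at the dense vector $\mathbf 1$, with $n\to\infty$, although every retained weight vector is sparse. Step 3 is analogous to the Christoffel function approximation of Marx et al. (2021).

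## 3. Theoretical Results

Throughout, $d$, $r$ and $k$ are fixed, $M\ge2$, and $Pr^*$ denotes probability given the data.

**Assumption 1.** *The point $\beta_0$ is interior to $\Theta$. The matrices $\Omega=E\ddot f(\beta_0,Z)$ and $\Sigma=E\{\dot f(\beta_0,Z)\dot f(\beta_0,Z)^T\}$ are positive definite.*

**Assumption 2.** *The components of the gradient satisfy $\sum_{j=1}^d\|\dot f_j(\cdot,Z)\|_{\mathcal H}^2\le L^2$ almost surely, where $\mathcal H$ is one of the following spaces.*

- *(A) The space with kernel $\prod_{j=1}^d\sum_{t\ge0}\lambda^{-2t}T_t(\beta_j)T_t(\beta_j')$, where $\lambda>1$ and the $T_t$ are the Chebyshev polynomials.*
- *(S) The Sobolev space $H^s(\Theta)$, for an integer $s>d/2+1$.*

**Assumption 3.** *The law of $\xi$ does not depend on $n$. It has a density that is continuous and positive on some interval $(0,v_0)$.*

We say that the model is in *general position* if, almost surely, $g_1(\beta_0),\ldots,g_d(\beta_0)$ are linearly independent and $\sum_{i\le d}H_i(\beta_0)$ is positive definite.

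**Assumption 4.** *One of the following holds.*

- *(a) $k\ge3d+1$.*
- *(b) $k\ge d+2$, and the model is in general position.*
- *(c) $k\ge d+1$, the model is in general position, and $\|\dot f(\beta_0,Z)\|$ is bounded away from zero.*

Assumption 1 is the usual regularity condition. If the gradients are holomorphic and uniformly bounded on a fixed complex neighborhood of $\Theta$, their Chebyshev coefficients decay geometrically. Assumption 2(A) then holds for all $\lambda$ close enough to one. Assumption 3 covers exponential, uniform, scaled beta and half-normal weights. Assumption 4(a) places no further restriction on the model and allows discrete data.

For $\delta>0$, let $\mathcal W_n$ be the set of $w\in[0,\infty)^n$ such that

$$
\|w\|^2\le4n,\qquad \nabla^2F_w(\beta_0)\succeq\Omega/2,\qquad \|\nabla F_w(\beta_0)\|\le\delta .
$$

The first theorem recovers the full-data estimator and all of these reweighted versions at once.

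**Theorem 1.** *Under Assumptions 1–4, there are positive constants $A,C,c,\delta$, not depending on $n,M,m$, and data events $\mathcal E_n$ with $Pr(\mathcal E_n)\to1$, such that the following holds. Let $M\ge An\log K$ and $N=K/(n\log K)$. On $\mathcal E_n$, we have $\mathbf 1\in\mathcal W_n$ and, with $Pr^*$-probability at least $1-1/K$,*

$$
\sup_{w\in\mathcal W_n}\|\check\beta(w)-\hat\beta(w)\|\le
\begin{cases}
C\exp(-cN^{1/d})&\text{in case (A)},\\
CN^{-(2s-d)/(2d)}&\text{in case (S)}.
\end{cases}
\tag{3.1}
$$

Because the bound is uniform in $w$, the full-data resampling method of Jin, Ying and Wei (2001) can be carried out without returning to the data.

**Corollary 1.** *Suppose that Assumptions 1–4 hold. Take $M=\lceil A_1n\log n\rceil$ with $A_1$ sufficiently large. Take $m=\lceil(\log n)^d\rceil$ in case (A), and $m=\lceil n^{d/(2s-d)}\log n\rceil$ in case (S). Then*

$$
\sqrt n(\check\beta_n-\beta_0)\xrightarrow{D}N_d(0,\Omega^{-1}\Sigma\Omega^{-1}).
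$$

*If $w$ is a new vector of independent standard exponential variables, then the law of $\sqrt n\{\check\beta(w)-\check\beta_n\}$, given the data and the output, converges in probability to the same limit.*

The next theorem bounds the accuracy of every combination rule, including rules that know the model and use subsamples of all sizes.

**Theorem 2.** *Let Assumption 3 hold, and fix $\lambda>1$. There are a constant $C$ and a model satisfying Assumptions 1 and 2(A), and the model conditions in 4(c), with the following property. If $n\le M=o(n^2)$ and $m\ge1$, then every estimator $\beta_n^\dagger$ computed from the $K$ pairs satisfies*

$$
\liminf_{n\to\infty}Pr\Big[\|\beta_n^\dagger-\hat\beta_n\|\ge\exp\{-C(K/n)^{1/d}\log n\}\Big]\ge\frac34 .
$$

**Remark 3.** Let $K\asymp n^{1+\gamma}$ for some $\gamma>0$, with $M$ a large multiple of $n\log n$. Theorems 1 and 2 show that the best error attainable across the analytic models is $\exp\{-n^{\gamma/d+o(1)}\}$.

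The last theorem shows that neither the size $d+1$ nor the perturbation can be given up in general.

**Theorem 3.** *In each case below, there are two models with the same loss and different $\beta_0$, both satisfying Assumptions 1 and 2(A), under which the pairs from subsamples of size at most $k$ have the same joint law for all $n,M,m$.*

1. *The cap is $k\le d$, and the law of $\xi$ is arbitrary. The two models can be taken to be least squares models satisfying the model conditions in 4(c).*
2. *The cap $k$ is any fixed integer, and $\xi\equiv1$.*

*In either case, no estimator based on these pairs is consistent in both models.*

## 4. Application to Regression Models

Consider the linear, logistic and probit models studied by Yao and Jin (2024). Suppose that $(X,Y)$ is bounded and that Assumption 1 holds. The model need not be correctly specified.

In each case, $f(\beta,z)=\rho(x^T\beta,y)$ with $\rho''>0$. The gradient $\rho'(x^T\beta,y)x$ is uniformly bounded and holomorphic near $\Theta$, so Assumption 2(A) holds for $\lambda$ close to one. Corollary 1 therefore applies with $k=3d+1$ and $O\{n(\log n)^{d+1}\}$ fits.

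Suppose also that $X$ consists of an intercept and $d-1$ variables with a joint density. Then any $d$ covariate vectors are almost surely linearly independent. For linear regression, $k=d+2$ suffices if $Y-X^T\beta_0$ has no atom at zero. For logistic and probit regression, $|\rho'|$ is bounded away from zero, so $k=d+1$ suffices. This is the smallest size at which their maximum likelihood estimators can exist, because $d$ or fewer such observations are separable.

## 5. Discussion

For the regular smooth models considered here, random weights turn each subsample into a source of exact linear equations, and overlapping subsamples link these equations together. As a result, fits of bounded size determine the full-data estimator to well within its sampling error.

The results concern the information in the output, and we claim no saving in total computing time. Algorithm 1 involves a matrix of order up to $K$, the fits are assumed exact, and the constants may grow rapidly with $d$. Unbounded gradients and discrete weight laws are not covered. We have not closed the logarithmic gap between Theorems 1 and 2, or proved a lower bound in case (S).

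## Supplementary Material

Constants $c$ and $C$ may change from line to line. They never depend on $n$, $M$, $m$ or the integer $p$ used below.

By Assumption 2, the $g_i$ and $H_i$ are uniformly bounded and equicontinuous on $\Theta$. Let $G(\beta)$ be the $d\times n$ matrix with columns $g_i(\beta)$, and let $G_S(\beta)$ consist of the columns in $S$. Put $G_0=G(\beta_0)$ and $\mathcal V=\ker G_0\subset\mathbb R^n$. We write $B\subset\Theta$ for a small cube centered at $\beta_0$. It is shrunk finitely many times, independently of $n$.

### S1. Linear relations on small subsamples

Let $\mathcal K$ be the compact support of $(\dot f(\beta_0,Z),\ddot f(\beta_0,Z))$. A *relation* of a tuple of gradient–Hessian pairs is a vector of coefficients with which the gradients sum to zero. Call a tuple *regular* if its gradients span $\mathbb R^d$, it has a strictly positive relation, and its Hessians have a positive definite sum.

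The first two conditions say that the gradients generate $\mathbb R^d$ as a convex cone. Regularity is an open condition, and it is preserved when a point of $\mathcal K$ is appended.

**Lemma 1.** *There is a regular tuple $R$ in $\mathcal K$ such that, for every $\zeta\in\mathcal K$, the relations of $(R,\zeta)$ are spanned by relations supported on regular subtuples of length at most $k$.*

*Proof.* Since $E\dot f(\beta_0,Z)=0$ and $\Sigma\succ0$, the origin is interior to the convex hull of the gradients in $\mathcal K$. By Steinitz's theorem, it is interior to the convex hull of at most $2d$ of them. Since $\Omega\succ0$, the positive semidefinite Hessians in $\mathcal K$ have no common null vector, so some $d$ or fewer have a positive definite sum. Together these give a regular tuple of length at most $3d$, which serves as $R$ in case (a).

In cases (b) and (c), consider an infinite independent sample of pairs. Almost surely, every $d$ of them have independent gradients and a positive definite Hessian sum. Also, the sample almost surely contains a tuple in any prescribed nonempty open subset of a power of $\mathcal K$. Take $R$ to be an initial segment of such a realization, long enough to be regular.

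Since $R$ has a strictly positive relation, its relations are spanned by the extreme rays of the cone of nonnegative relations. An extreme ray has at most $d+1$ nonzero entries. By general position it has exactly $d+1$, and its support is a regular subtuple.

It remains to find one regular subtuple of length at most $k$ that contains $\zeta$, because its positive relation and the relations of $R$ span all relations of $(R,\zeta)$. In case (b), append $\zeta$ to a regular subtuple of length $d+1$.

In case (c), general position implies that the gradient gives probability zero to each proper linear subspace. Thus a fixed unit vector $e$ almost surely lies in the span of no $d-1$ sampled gradients. By Carathéodory's theorem for cones, $-e$ is then a strictly positive combination of $d$ of them. This persists under small changes of $e$ and of those $d$ gradients. By compactness of the sphere, we can choose $R$ so that it contains such a $d$-tuple for every $e$. The gradient of $\zeta$ is nonzero, so $\zeta$ and one of these tuples form a regular subtuple of length $d+1$. ∎

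Given $\eta>0$, call $S\subset\{1,\ldots,n\}$ *good* if $|S|\le k$ and, for some $d$-element set $J\subset S$ and some $w^*\in[\eta,1]^S$,

$$
|\det G_J(\beta_0)|\ge\eta,\qquad G_S(\beta_0)w^*=0,\qquad \sum_{i\in S}H_i(\beta_0)\succeq\eta I. \tag{S.1}
$$

For $v\in\mathbb R^n$, put $D_S(v,\beta)=\min_{b\in\mathbb R^d}\|v_S-G_S(\beta)^Tb\|$. This is the length of the projection of $v_S$ onto $\ker G_S(\beta)$.

**Lemma 2.** *There are $\eta>0$, a cube $B$, and data events $\mathcal E_n$ with probability tending to one, on which $G_0G_0^T/n\succeq\Sigma/2$ and*

$$
\sum_{S\ \mathrm{good}}n^{-|S|}D_S(v,\beta)^2\ge\frac cn\|v\|^2\qquad(v\in\mathcal V,\ \beta\in B).
$$

*Proof.* Let $R$ have length $t$. Fix $\zeta\in\mathcal K$, and let $\mathcal S_\zeta$ list the positions of the regular subtuples of $(R,\zeta)$ of length at most $k$. For a tuple near $(R,\zeta)$, let $\Pi$ be the orthogonal projection onto its relations. For $S\in\mathcal S_\zeta$, let $\Pi_S$ be the projection onto the relations supported in $S$. These projections are continuous, because the gradient matrices involved have rank $d$.

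By Lemma 1, $I-\Pi+\sum_S\Pi_S$ is positive definite at $(R,\zeta)$. Hence there are $\eta>0$ and a neighborhood of $(R,\zeta)$ on which:

- $\sum_S\Pi_S\succeq\eta\Pi$;
- every subtuple in $\mathcal S_\zeta$ satisfies the conditions in (S.1);
- the matrix of the first $t$ gradients has $d$th singular value at least $\eta$.

Finitely many such neighborhoods cover $\{R\}\times\mathcal K$. We may therefore use a single $\eta$. We may also choose $\epsilon>0$ so that every ball of radius $2\epsilon$ centered in $\{R\}\times\mathcal K$ lies in one of the neighborhoods, where distance is the maximum over positions.

By the law of large numbers, with probability tending to one, $G_0G_0^T/n\succeq\Sigma/2$ and there are disjoint index sets $I_1,\ldots,I_t$, each of size at least $cn$, whose pairs at $\beta_0$ are within $\epsilon$ of the corresponding members of $R$. Call this event $\mathcal E_n$. Choose $B$ so that each pair $(g_i,H_i)$ varies by less than $\epsilon$ on $B$.

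Let $T$ contain one index from each $I_j$, and let $i\notin T$. The tuples indexed by $(T,i)$ at $\beta_0$ and at $\beta\in B$ lie in a common neighborhood. Suppressing the arguments $(v,\beta)$, we obtain

$$
D_{T\cup\{i\}}^2\le C\sum_{S\subset T\cup\{i\},\ S\ \mathrm{good}}D_S^2 .
$$

Let $b_T$ attain the minimum defining $D_T$. By the singular value bound, $b_T$ is within $CD_{T\cup\{i\}}$ of the minimizer for $T\cup\{i\}$. Therefore $|v_i-g_i(\beta)^Tb_T|\le CD_{T\cup\{i\}}$. Since also $D_T\le D_{T\cup\{i\}}$,

$$
D_{\{1,\ldots,n\}}^2\le C\sum_{i\notin T}D_{T\cup\{i\}}^2 .
$$

Average this over the choices of $T$, of which there are at least $cn^t$. A given $S$ lies in $T\cup\{i\}$ for at most $Cn^{t+1-|S|}$ pairs $(T,i)$, so

$$
D_{\{1,\ldots,n\}}^2\le Cn\sum_{S\ \mathrm{good}}n^{-|S|}D_S^2 .
$$

Finally, $v\in\mathcal V$ implies $\|G(\beta)v\|\le C\sqrt n\,\|\beta-\beta_0\|\|v\|$. For small $B$, we also have $G(\beta)G(\beta)^T\succeq cnI$. Shrinking $B$ then gives $D_{\{1,\ldots,n\}}^2\ge\|v\|^2/2$. ∎

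### S2. Fits in small cubes

Put $h=(A/N)^{1/d}$ and $\mu=Kh^d/n=A\log K$. The condition $M\ge An\log K$ gives $mh^d\le1$. Partition $B$ into $\lceil1/h\rceil^d$ equal cubes, whose sides are of order $h$. The constants in Lemmas 3 and 4 do not depend on $A$.

**Lemma 3.** *Let $A$ be sufficiently large. On $\mathcal E_n$, with $Pr^*$-probability at least $1-1/K$, each cube $Q$ contains a set $\mathcal A_Q$ of retained fits such that*

$$
\sum_{a\in\mathcal A_Q}(W_a^Tv)^2\ge c\mu\|v\|^2\qquad(v\in\mathcal V).
$$

*Moreover, $\|W_a\|\le C$ for these fits, and each observation occurs in at most $C\mu$ of them.*

*Proof.* Rescale $\xi$ so that $v_0>2$. Fix a good $S$, take $J$ and $w^*$ from (S.1), and put $S'=S\setminus J$. Let $\Delta$ be a ball of small fixed radius about $w^*_{S'}$. For $(\beta,t)\in B\times\Delta$, define weights on $S$ by

$$
w_{S'}=t,\qquad w_J=-G_J(\beta)^{-1}G_{S'}(\beta)t .
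$$

If $B$ and $\Delta$ are small, then $w\in[\eta/2,2]^S$ and $\sum_iw_iH_i(\beta)\succeq cI$, uniformly over good $S$. Since $G_S(\beta)w=0$, convexity makes $\beta$ the unique minimizer for these weights. Thus $(\beta,t)\mapsto w$ is injective. Its Jacobian has absolute value

$$
\frac{\det\sum_iw_iH_i(\beta)}{|\det G_J(\beta)|}\in[c,C].
$$

Let $\mathcal R$ be the image of $Q\times\Delta$, and let $W$ be one perturbation of $S$. By Assumption 3, $\pi=Pr^*(W\in\mathcal R\mid S)\le Ch^d$.

We have $w^Tv_S=t^Te(\beta)$, where $e=v_{S'}-G_{S'}^TG_J^{-T}v_J$, and $\|e(\beta)\|\ge D_S(v,\beta)$. Also, $\int_\Delta(t^Te)^2dt\ge c\|e\|^2$. A change of variables gives

$$
E^*\{(W^Tv)^21(W\in\mathcal R)\mid S\}\ge c\int_QD_S(v,\beta)^2\,d\beta . \tag{S.2}
$$

If $S_l$ is good, let $X_l$ be the first of its $m$ weight vectors that falls in the corresponding $\mathcal R$. Set $X_l=0$ if there is none, or if $S_l$ is not good. The $X_l$ are independent and bounded. Given $S_l=S$, the expectation of $(X_l^Tv)^2$ is the left side of (S.2) multiplied by

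$$
\sum_{j=0}^{m-1}(1-\pi)^j\ge\frac m{1+m\pi}\ge cm .
$$

Since $Pr^*(S_l=S)\ge cn^{-|S|}$ for large $n$, Lemma 2 yields

$$
\sum_{l=1}^ME^*(X_l^Tv)^2\ge\frac{cMmh^d}{n}\|v\|^2=c\mu\|v\|^2\qquad(v\in\mathcal V).
$$

We use the matrix Chernoff inequality (Tropp (2012)). Consider independent positive semidefinite matrices of order at most $n$ and norm at most $b$, whose expected sum has smallest eigenvalue at least $\tau$. Their sum has smallest eigenvalue below $\tau/2$ with probability at most $ne^{-\tau/(8b)}$. Apply this to the quadratic forms $(X_l^Tv)^2$ on $\mathcal V$, and let $\mathcal A_Q$ index the nonzero $X_l$.

The number of $l$ with $X_{li}\ne0$ is binomial with mean at most $M(r/n)Cmh^d\le C\mu$. It exceeds $2C\mu$ with probability at most $e^{-c\mu}$. There are at most $2^dK$ cubes, and $n\le K$. The total failure probability is therefore at most $CK^{2-cA}$, which is at most $1/K$ for large $A$. ∎

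The next lemma is a vector form of the sampling inequalities of scattered data approximation (Narcowich, Ward and Wendland (2005); Rieger and Zwicknagl (2010)). Only one linear combination of the $n$ components vanishes at each point, but the constant is free of $n$.

Let $s_0=\lfloor d/2\rfloor+1$. Write $\|\nabla^j\phi\|_2^2$ for the sum of the squared $L^2$ norms of all $d^j$ ordered partial derivatives of all components of $\phi$.

**Lemma 4.** *Work on the event of Lemma 3, and let $p\ge s_0$ be an integer. Suppose that $\phi\in H^p(\mathbb R^d;\mathcal V)$ is supported in $B$ and that $W_a^T\phi(\tilde\beta_a)=0$ for all retained $a$. Then*

$$
\sup_\beta\|\phi(\beta)\|\le Ch^{-d/2}(Ch)^p\|\nabla^p\phi\|_2 .
$$

*Proof.* For $\beta\in Q$, Lemma 3 and the Cauchy–Schwarz inequality give

$$
c\mu\|\phi(\beta)\|^2\le\sum_{a\in\mathcal A_Q}\big[W_a^T\{\phi(\beta)-\phi(\tilde\beta_a)\}\big]^2\le C\mu\sum_{i=1}^n\Big(\sup_Q\phi_i-\inf_Q\phi_i\Big)^2 .
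$$

Apply the Sobolev and Poincaré inequalities, scaled to $Q$, to each component. This gives

$$
\sup_Q\|\phi\|^2\le Ch^{-d}\sum_{j=1}^{s_0}h^{2j}\int_Q\|\nabla^j\phi\|^2 .
$$

With $\Xi=\sum_{j=1}^{s_0}h^{2j}\|\nabla^j\phi\|_2^2$, it follows that $\sup\|\phi\|^2\le Ch^{-d}\Xi$. Integrating over $Q$ and summing over the cubes gives $\|\phi\|_2^2\le C_1\Xi$.

For $x\ge0$ and $0<\theta<1$, we have $\sum_{j=1}^{s_0}x^{2j}\le s_0\theta^2+s_0(x/\theta)^{2p}$. By Plancherel's theorem,

$$
\Xi\le s_0\theta^2C_1\Xi+s_0(h/\theta)^{2p}\|\nabla^p\phi\|_2^2 .
$$

Choose $\theta$ with $s_0\theta^2C_1\le1/2$ and absorb the first term on the right. ∎

### S3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Work on the event of Lemma 3. For $w\in\mathcal W_n$, we have $n^{-1}\sum_iw_i\le2$. By equicontinuity, $\nabla^2F_w\succeq\Omega/4$ on $B$ when $B$ is small.

Choose $\delta$ so small that $F_w$ has a unique minimizer, lying in the concentric cube $B'$ with half the side of $B$. Add the condition $\mathbf 1\in\mathcal W_n$ to $\mathcal E_n$; its probability tends to one. Directional derivatives increase along rays from $\hat\beta(w)$, and $\Theta$ is bounded. Hence

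$$
\|\beta-\hat\beta(w)\|\le C\|\nabla F_w(\beta)\|\qquad(\beta\in\Theta). \tag{S.3}
$$

By (2.1), each row of $G$ belongs to $\mathcal N$. Thus (2.2) and Assumption 2 give $\|\nabla F_w(\beta)\|\le L\sigma(w,\beta)$, and so

$$
\|\check\beta(w)-\hat\beta(w)\|\le C\sigma\{w,\check\beta(w)\}\le C\sigma\{w,\hat\beta(w)\}. \tag{S.4}
$$

To bound the last term, take $u\in\mathcal N$ with $\|u\|\le1$. Define

$$
\Psi(\beta)=n^{-1}G_0G(\beta)^T,\qquad v=(\det\Psi)\,u-n^{-1}G^T\operatorname{adj}(\Psi)\,G_0u .
$$

Then $G_0v=0$, so $v$ takes values in $\mathcal V$. Whenever $G(\beta)w=0$,

$$
w^Tv(\beta)=\det\Psi(\beta)\;w^Tu(\beta). \tag{S.5}
$$

In particular, $W_a^Tv(\tilde\beta_a)=0$ for every retained $a$. Moreover, $|\det\Psi|\ge c$ on a small $B$.

The entries of $\Psi$, $g_i$ and $n^{-1/2}G_0u$ have $\mathcal H$-norm at most $C$. Therefore $v_i$ is a sum of a bounded number of products of $d+1$ members of $\mathcal H$. In each term, the product of the norms is at most $C(\|u_i\|_{\mathcal H}+n^{-1/2})$. The squares of these bounds have sum at most $C$.

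Let $\chi_p$ be a smooth function that equals one on $B'$, is supported in $B$, and satisfies $|\partial^\alpha\chi_p|\le(Cp)^{|\alpha|}$ for $|\alpha|\le p$. This is the standard Ehrenpreis cutoff. It is obtained by convolving the indicator of an intermediate cube with $p$ mollifiers of width $c/p$. Lemma 4 applies to $\phi=\chi_pv$.

In case (S), take $p=s$. Since $H^s(\Theta)$ is an algebra, $\|\nabla^s\phi\|_2\le C$, and hence $\sup_{B'}\|v\|\le Ch^{s-d/2}$.

In case (A), each $\psi\in\mathcal H$ extends holomorphically to the product of Bernstein ellipses with parameter $\sqrt\lambda$, where it is bounded by $C\|\psi\|_{\mathcal H}$. Cauchy's estimates give $|\partial^\alpha\psi|\le C(Cp)^{|\alpha|}\|\psi\|_{\mathcal H}$ on $\Theta$ for $|\alpha|\le p$. By Leibniz's rule, $\|\nabla^p\phi\|_2\le(Cp)^p$. Hence

$$
\sup_{B'}\|v\|\le Ch^{-d/2}(C_2hp)^p .
$$

The choice $p=\lfloor1/(2C_2h)\rfloor$ bounds this by $Ce^{-c/h}$. If this $p$ is less than $s_0$, then $N$ is bounded and (3.1) is trivial.

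Finally, apply (S.5) at $\beta=\hat\beta(w)\in B'$ to get $|w^Tu(\hat\beta(w))|\le C\sqrt n\sup_{B'}\|v\|$. Taking the supremum over $u$ in (2.2) and using (S.4) proves (3.1). ∎

*Proof of Corollary 1.* The stated choices satisfy $M\ge An\log K$ for large $A_1$ and $n$. In case (A), $N\ge A_1(\log n)^d/2$. In case (S), $N\ge Am$. In both cases, the bound (3.1) is $o(n^{-1/2})$ when $A_1$ is large.

Both $\mathbf 1$ and the exponential vector belong to $\mathcal W_n$ with probability tending to one. For either vector, (S.3) at $\beta_0$ gives $\hat\beta(w)-\beta_0=O_p(n^{-1/2})$. A Taylor expansion then gives

$$
\sqrt n\{\check\beta(w)-\beta_0\}=-\Omega^{-1}n^{-1/2}\sum_{i=1}^nw_ig_i(\beta_0)+o_p(1).
$$

Apply the central limit theorem to $\sum_ig_i(\beta_0)$, and the conditional Lindeberg theorem to $\sum_i(w_i-1)g_i(\beta_0)$. ∎

### S4. Proof of Theorem 2

*The model.* Let $y$ be uniform on $[-1/4,1/4]^d\setminus[-1/8,1/8]^d$. Independently, let $x=(x_\alpha)_{\alpha\in\mathbb N_0^d}$ have independent entries, each uniform on $[-1,1]$. This sequence can be coded by one real covariate. Put

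$$
f(\beta,z)=\tfrac12\|\beta-y\|^2+\psi_x(\beta),\qquad \psi_x(\beta)=\eta\,\chi(\beta)\sum_\alpha x_\alpha\{\beta/(4\lambda)\}^\alpha .
$$

Here $\chi$ is smooth, equals one on $\Theta$, and is supported in $[-2,2]^d$. Choose $\eta>0$ so that $\|\nabla\psi_x\|\le1/16$ and $\|\nabla^2\psi_x\|\le1/2$ everywhere.

Then $\beta_0=0$, and the gradient at $0$ has a density and norm at least $1/16$. All Hessians lie between $I/2$ and $3I/2$. The power series is uniformly bounded on the polydisc of radius $3\lambda$. The required assumptions follow.

The fit for any nonzero weight vector lies in the interior of $\Theta$ and solves

$$
\beta+\nabla\bar\psi(\beta)=\bar y, \tag{S.6}
$$

where bars denote weighted averages. The left side is a diffeomorphism of $\mathbb R^d$.

*Fits involving the first observation.* Let $\mathcal A_1$ index the fits that involve observation 1, keeping only one of those with subsample $\{1\}$. Put $N_1=|\mathcal A_1|$. By Markov's inequality, $N_1\le20rK/n$ except with probability at most $1/20$. Observations 1 and 2 share a subsample with probability at most $Mr^2/n^2=o(1)$.

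Condition on weights for which neither exception occurs. Almost surely, the weight vectors in $\mathcal A_1$ are pairwise nonproportional. Any two of the corresponding means $\bar y$ then have a joint density. By (S.6), the fits $b=(b_a)_{a\in\mathcal A_1}$ are almost surely distinct.

*A change that leaves the output fixed.* Let $p_0=\lceil(20rK/n)^{1/d}\rceil$ and $p=3dp_0+1$. Since $(p_0+1)^d>N_1$, some nonzero polynomial $P$, of degree at most $p_0$ in each variable, vanishes at every $b_a$. Choose it as a measurable function of $b$, and write

$$
\varphi(\beta)=\beta_1P(\beta)^3=\sum_{|\alpha|\le p}e_\alpha\{\beta/(4\lambda)\}^\alpha ,
$$

normalized so that $\max_\alpha|e_\alpha|=1$. Both $\nabla\varphi$ and $\nabla^2\varphi$ vanish at every $b_a$. Thus adding $te$ to the covariate of observation 1 changes no fit, provided that its entries stay in $[-1,1]$.

*The gradient of $\varphi$ at $\hat\beta_n$.* The coefficients of a polynomial of degree at most $p$ are bounded by $C^p$ times its supremum on $\Theta$. Since $\varphi(0)=0$, it follows that $\sup_\Theta\|\nabla\varphi\|\ge C^{-p}$.

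The inequality of Brudnyi and Ganzburg (1973) states that, for a real polynomial $Q$ of degree at most $j$ and a set $D\subset\Theta$ of positive measure,

$$
\sup_\Theta|Q|\le(4d|\Theta|/|D|)^j\sup_D|Q| .
$$

Apply it to $Q=\|\nabla\varphi\|^2$, and put $\tau=n^{-(d+1)p}$. The subset of $\Theta$ on which $\|\nabla\varphi\|\le\tau$ then has measure at most $Cn^{-d-1}$.

The polynomial $\varphi$ does not depend on $y_2$. Given everything except $y_2$, equation (S.6) shows that $\hat\beta_n$ has density at most $Cn^d$. Therefore

$$
Pr\{\|\nabla\varphi(\hat\beta_n)\|\le\tau\}\le C/n . \tag{S.7}
$$

*The conditional law along $e$.* Let $\gamma$ collect the covariate entries of observation 1 with $|\alpha|\le\max(p,2N_1)$, and condition on all other data. Then $\gamma$ is uniform on a cube.

Let $\Lambda(b)$ be the linear map from $\gamma$ to the gradients, at the points $b_a$, of the corresponding polynomial part of $\psi_x$. It is onto when the $b_a$ are distinct. To see this, use the polynomials $c^T(\beta-b_a)\prod_{a'\ne a}\|\beta-b_{a'}\|^2$ with $c\in\mathbb R^d$.

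By (S.6), each level set of $\gamma\mapsto b$ is the intersection of the cube with a translate of $\ker\Lambda(b)$. Implicit differentiation gives

$$
\frac{\partial b}{\partial\gamma}=-\operatorname{diag}(W_{a1}\mathsf H_a^{-1})\,\Lambda(b),\qquad \mathsf H_a=\sum_iW_{ai}H_i(b_a).
$$

By the coarea formula, the conditional density of $\gamma$ on a level set is proportional to $\prod_a\det\mathsf H_a$. We have $e\in\ker\Lambda(b)$, and this density is constant in the direction $e$ because $\nabla^2\varphi(b_a)=0$.

Hence, given $b$ and the line $\gamma+\mathbb Re$, the vector $\gamma$ is uniform on the chord that this line cuts from the cube. This is also true, trivially, when $N_1=0$. The estimator $\beta_n^\dagger$ is constant on the chord.

*Conclusion.* Parametrize the chord as $\gamma_0+te$, and put $\ell=1/\{20(p+1)^d\}$. Except with probability at most $1/20$, all entries of $\gamma$ with $|\alpha|\le p$ have absolute value at most $1-\ell$. In that case, the range of $t$ has length at least $\ell$.

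Let $\hat\beta_t$ be the full-data estimator at $t$, and put $\epsilon=\eta\tau\ell/(60n)$. Consider the set of $t$ for which

$$
\|\hat\beta_t-\beta_n^\dagger\|\le\epsilon\quad\text{and}\quad\|\nabla\varphi(\hat\beta_t)\|>\tau .
$$

Let $t$ and $t'$ belong to this set. The full-data gradient for $t'$, evaluated at $\hat\beta_t$, equals $\eta n^{-1}(t'-t)\nabla\varphi(\hat\beta_t)$. Its norm is at most $\frac32\|\hat\beta_t-\hat\beta_{t'}\|\le3\epsilon$. Therefore $|t-t'|\le\ell/20$, and the set has conditional probability at most $1/20$ whenever the range of $t$ has length at least $\ell$.

Adding the exceptional probabilities, including (S.7), gives

$$
Pr(\|\beta_n^\dagger-\hat\beta_n\|\le\epsilon)\le3/20+o(1).
$$

Since $K\ge n$, we have $p\le C(K/n)^{1/d}$, so $\epsilon\ge\exp\{-C(K/n)^{1/d}\log n\}$. ∎

### S5. Proof of Theorem 3

For part 1, use the squared error loss. Let $x$ be uniform on the unit sphere, with first coordinate $x^{(1)}$, and let $y$ be an independent random sign. The first model observes $(x,y)$ and has $\beta_0=0$. The second observes $(\varsigma x,\varsigma y)$, where $\varsigma^2=1+yx^{(1)}/2$. Its normal equations give $\beta_0=(1/2,0,\ldots,0)^T$.

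Both models are in general position, and their gradients at $\beta_0$ have norm at least $1/4$. For $|S|\le d$ and any positive weights, the set of minimizers in both models is almost surely $\{\beta:x_i^T\beta=y_i,\ i\in S\}$. The outputs therefore coincide.

For part 2, put $\omega=\pi k!$ and use the strongly convex loss

$$
f(\beta,z)=\tfrac12\|\beta-y\|^2-\frac{x\cos(\omega\beta_1)}{2\omega^2}.
$$

Let $y$ have independent Bernoulli$(\vartheta)$ coordinates, with $\vartheta\in(0,1)$ irrational. Take $x\equiv0$ in the first model and $x\equiv1$ in the second. Both satisfy Assumptions 1 and 2(A).

For a nonempty subsample of size at most $k$, the first coordinate of $\bar y$ is a multiple of $1/k!$. The gradient of the cosine term vanishes there, so the unweighted fit is $\bar y$ in both models. The first model has $\beta_0=\vartheta\mathbf 1$. The second does not, because $\sin(\omega\vartheta)\ne0$. ∎

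## References

Bertsimas, D., Gupta, V. and Paschalidis, I. C. (2015). Data-driven estimation in equilibrium using inverse optimization. *Mathematical Programming* **153**, 595–633.

Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In *Proceedings of the 2015 Winter Simulation Conference*, 3656–3667.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* **7**, 345–356.

Dereziński, M. and Mahoney, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. In *Advances in Neural Information Processing Systems* **32**.

Gebken, B. and Peitz, S. (2021). Inverse multiobjective optimization: Inferring decision criteria from data. *Journal of Global Optimization* **80**, 3–29.

Hanneke, S., Moran, S., Shlimovich, A. and Yehudayoff, A. (2025). Data selection for ERMs. *arXiv:2504.14572*.

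Jin, Z., Ying, Z. and Wei, L. J. (2001). A simple resampling method by perturbing the minimand. *Biometrika* **88**, 381–390.

Keshavarz, A., Wang, Y. and Boyd, S. (2011). Imputing a convex objective function. In *IEEE International Symposium on Intelligent Control*, 613–619.

Marx, S., Pauwels, E., Weisser, T., Henrion, D. and Lasserre, J. B. (2021). Semi-algebraic approximation using Christoffel–Darboux kernel. *Constructive Approximation* **54**, 391–429.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation* **74**, 743–763.

Rieger, C. and Zwicknagl, B. (2010). Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. *Advances in Computational Mathematics* **32**, 103–129.

Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference* **5**, 379–404.

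Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: Theoretical limits and algorithms to achieve them. *Journal of Machine Learning Research* **22**, 1–47.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

Yao, Y. and Jin, Z. (2024). A perturbation subsampling for large scale data. *Statistica Sinica* **34**, 911–932.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research* **14**, 3321–3363.

Zou, T., Li, X., Liang, X. and Wang, H. (2021). On the subbagging estimation for massive data. *arXiv:2103.00631*.
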